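# The Parallel Complexity of Finding P-Stationary Points in Binary Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou, Li, Zhang and Luo penalize binary constraints with sharp-peak functions. They show that their algorithm, ShaPeak, identifies a P-stationary point of the penalty model after an unspecified finite number of iterations. We study how small this number can be for any method with local oracle access to the objective. Suppose that the objective has $n$ variables and curvature between $\ell$ and $L$, and that the penalty parameter exceeds their exactness threshold. Fix the step $\tau<1/L$ in the definition of P-stationarity, and put $s=(1/\tau-L)/(L-\ell)$. If $s$ is not an integer, the deterministic complexity is $n^{1/\lceil s\rceil+o(1)}$ rounds. The upper bound uses one gradient per round, while the lower bound allows polynomially many queries of any order per round. For a $\beta$-Lipschitz gradient and $\tau=1/(8\beta)$, the largest step in the theory of ShaPeak, the complexity is $n^{1/4+o(1)}$, whereas ShaPeak without preconditioning can need $n$ iterations. For randomized parallel methods and every fixed $s>0$, we prove the weaker, but still polynomial, lower bound $n^{\Omega(1/(1+s)^2)}$.

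## 1 Introduction

Unconstrained binary integer programming covers Max-Cut, MIMO detection and binary signal recovery. It takes the form

$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb V:=\{0,1\}^n,\tag{UBIP}$$

where $f$ is continuously differentiable. Zhou, Li, Zhang and Luo [1] solve it through the exact penalty model

$$\min_{x\in\mathbb B}\ f(x)+\mu\sum_{i=1}^ng(x_i),\qquad \mu>\bar\mu:=\max_{x\in\mathbb B}\|\nabla f(x)\|_\infty/c,\tag{EPM}$$

where $\mathbb B:=[0,1]^n$ and $g$ is a sharp-peak function. On $[0,1]$, such a function is lower semicontinuous and nonnegative, vanishes exactly at $0$ and $1$, and has no limiting subgradient of modulus below $c>0$. A point $x$ is *P-stationary with step $\tau$*, or *$\tau$-stationary*, if

$$x\in\operatorname*{argmin}_{z\in\mathbb B}\ \tfrac12\|z-x+\tau\nabla f(x)\|^2+\tau\mu\sum_ig(z_i).$$

Let $\nabla f$ be $\beta$-Lipschitz. With suitable parameters, including $\sigma\ge8\beta$, ShaPeak identifies a $(1/\sigma)$-stationary point at some iteration $\kappa$ and converges linearly afterwards. Without preconditioning it terminates finitely [1, Theorems 4.1–4.2, Corollary 4.1]. No bound on $\kappa$ is given. This paper asks what the best possible bound is, for any method.

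**Table 1.** Deterministic rounds needed to find a $\tau$-stationary point when $\nabla f$ is $\beta$-Lipschitz, up to a factor $n^{o(1)}$.

| Rounds | $n$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/4}$ | $n^{1/k}$ |
|---|---|---|---|---|---|
| Range of $1/(\tau\beta)$, general $f$ | $(1,3)$ | $(3,5)$ | $(5,7)$ | $(7,9)$ | $(2k-1,2k+1)$ |
| Range of $1/(\tau\beta)$, convex $f$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | $(k,k+1)$ |

### 1.1 Related work

The closest work is [1] and its companion [2], which proves finite termination of a proximal method for a piecewise cubic penalty. Neither gives a lower bound. For quadratic objectives, conditions of the form (2.1) below appear in Beck and Teboulle [3].

Lower bounds are known for several neighboring problems. Local search for an arbitrary function on the cube needs exponentially many queries [4, 5], and it has also been studied with few rounds [6, 7]. Those results do not concern the slack, relative to the curvature, that a step $\tau<1/L$ provides. Orlin, Punnen and Schulz [8] compute approximate local optima with an error relative to the objective value. Basu et al. [9] bound the information complexity of global mixed-integer convex optimization. For continuous stationary points, Carmon et al. [10] prove tight bounds in terms of the accuracy, and Zhou et al. [11] extend them to the parallel model of Nemirovski [12].

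Our proofs borrow several tools. Section 4 uses a resisting oracle [13], Lasry–Lions regularization [14], and clustering in the spirit of sparse partitions [15]. Section 5 nests copies of the chain of [10] and hides them by random index sets, as in [11].

### 1.2 Contribution and organization

Throughout, $\ell$, $L$ and $\tau$ are fixed and $n$ grows. There are three contributions.

*1) A staged algorithm.* Projected gradient steps, with the step size decreased in $\lceil s\rceil$ stages, find a $\tau$-stationary point with $O(n^{1/\lceil s\rceil})$ gradients. For $\tau=1/(8\beta)$, at most $26n^{1/4}+5$ gradients suffice.

*2) A deterministic lower bound.* For noninteger $s$, this exponent is optimal among deterministic methods, even with derivatives of all orders and polynomial parallelism. For integer $s$, our bounds leave the exponent between $1/(s+1)$ and $1/s$.

*3) A randomized lower bound.* Randomized parallel methods need $n^{\Omega(1/(1+s)^2)}$ rounds. Hence no fixed step admits polylogarithmically many rounds, even for strongly convex objectives. We do not claim that this exponent is tight.

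Section 2 characterizes P-stationary points, and Section 3 presents the algorithm. Sections 4 and 5 prove the lower bounds, and Section 6 concludes.

### 1.3 Preliminaries

We write $[N]:=\{1,\dots,N\}$ and $o:=(\frac12,\dots,\frac12)$. The Euclidean norm is $\|\cdot\|$, and $x_A$ is the restriction of $x$ to $A$. Put
$$D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$
For $L>0$ and $\ell<L$, the class $\mathcal F_{\ell,L}$ consists of the $C^1$ functions with
$$\tfrac\ell2\|y-x\|^2\le D_f(y,x)\le\tfrac L2\|y-x\|^2\qquad\forall x,y\in\mathbb R^n.$$
Thus $\mathcal F_{-\beta,\beta}$ is the class of functions with $\beta$-Lipschitz gradient. It suffices to verify these inequalities for each $x$ and all $y$ near $x$, because a $C^1$ function that lies locally above each of its tangent planes is convex. We fix $\tau\in(0,1/L)$ and set
$$s:=\frac{1/\tau-L}{L-\ell}>0.$$

A *query* at $x\in\mathbb R^n$ returns the germ of $f$ at $x$, and hence its value and all existing derivatives there. An *$(R,M)$-method* makes $R$ adaptive rounds of at most $M$ queries each. It *succeeds* if some query is $\tau$-stationary. Requiring the output to be queried costs at most one round.

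We use Hoeffding's inequality [16]. The average of $m$ numbers in $[0,1]$, drawn independently or sampled without replacement, deviates from its mean by at least $t$ with probability at most $2e^{-2mt^2}$.

## 2 P-Stationary Points

We first show that P-stationarity depends on neither $g$ nor $\mu$.

**Lemma 2.1.** *Every sharp-peak function satisfies $g(t)\ge c\min\{t,1-t\}$ on $[0,1]$. For $\mu>\bar\mu$, a point $x$ is $\tau$-stationary if and only if*
$$x\in\mathbb V\quad\text{and}\quad(2x_i-1)\nabla_if(x)\le1/(2\tau)\quad\forall i.\tag{2.1}$$

*Proof.* Suppose $g(t_0)<c'\min\{t_0,1-t_0\}$ with $0<c'<c$. Then $g(t)+c'|t-t_0|$ attains its minimum over $[0,1]$ in the interior. The sum rule [17, Exercise 10.10] gives a subgradient of $g$ in $[-c',c']$, a contradiction.

If a $\tau$-stationary point had $x_i\in(0,1)$, then $-\nabla_if(x)/\mu\in\partial g(x_i)$, contradicting $\mu>\bar\mu$. Now let $x_i=0$ and $a:=-\nabla_if(x)$. Stationarity in coordinate $i$ means that
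$$-az+z^2/(2\tau)+\mu g(z)\ge0\qquad\forall z\in[0,1].$$
Taking $z=1$ gives $a\le1/(2\tau)$. Conversely, if $a\le1/(2\tau)$, the left side is at least $-az+az^2+|a|z(1-z)\ge0$. The case $x_i=1$ is symmetric. ∎

Every binary point satisfies (2.1) for small enough $\tau$, so the strength of the notion lies in the step. Global minimizers of (UBIP) satisfy it for all $\tau\le1/L$.

It is convenient to write
$$f(x)=\tfrac L2\|x-o\|^2-(L-\ell)\Phi(x).$$
Then $f\in\mathcal F_{\ell,L}$ if and only if $\Phi\in\mathcal F_{0,1}$. Condition (2.1) says that $x\in\mathbb V$ and that the *gains* of $\Phi$ satisfy
$$G_i(x):=(1-2x_i)\nabla_i\Phi(x)\le s/2\qquad\forall i.\tag{2.2}$$

**Example 2.1 (ShaPeak can need $n$ iterations).** Let $\sigma\ge8\beta$, put $x_0:=1$, and consider
$$f(x)=\frac\beta8\sum_{i=1}^n(x_i-x_{i-1})^2-\Big(\frac\sigma2-\frac\beta8\Big)\sum_{i=1}^nx_i\in\mathcal F_{0,\beta}.$$
Run ShaPeak from $w^0=0$ with zero preconditioners and $\mu_0>\bar\mu$. Its updates make $w^{t+1}$ a proximal point, for the penalty with weight $\mu_t/\sigma$, of
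$$v^t=w^t-\big(2\nabla f(w^t)-\nabla f(w^{t-1})\big)/\sigma,\qquad w^{-1}:=w^0.$$
Since $c\mu_t>\sigma/2$, Lemma 2.1 gives
$$\tfrac12(z-v)^2+(\mu_t/\sigma)g(z)\ge\tfrac12v^2+z(\tfrac12-v)\qquad\forall z\in[0,1],$$
with equality at $0$ and $1$. The proximal step therefore rounds at $1/2$.

Suppose inductively that $w^{t'}$ is the indicator vector of $[t']$ for all $t'\le t<n$. Direct calculation gives $v_i^t>1/2$ for $i\le t+1$, and $v_i^t=1/2-\beta/(8\sigma)$ otherwise. Hence $w^{t+1}$ is the indicator vector of $[t+1]$. None of $w^0,\dots,w^{n-1}$ is $(1/\sigma)$-stationary, because $-\nabla_{t+1}f(w^t)=\sigma/2+\beta/8$.

## 3 Algorithm and Complexity

Set $k:=\lceil s\rceil$, $\delta:=(s-k+1)/k$ and $s_j:=j-1+j\delta$, so that $s_k=s$. Define
$$V_j(x):=\sum_{i:\,G_i(x)>s_j/2}G_i(x),\qquad R:=\Big\lceil\Big(\frac n{4s}\Big(\frac s\delta\Big)^{k-1}\Big)^{1/k}\Big\rceil.$$

> **Algorithm 1.** Let $x\in\mathbb V$ maximize $\langle\nabla\Phi(o),x\rangle$. For $j=1,\dots,k$:
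>
> 1. Set $x^1=x$. For $t=1,\dots,R$, obtain $x^{t+1}$ from $x^t$ by flipping every $i$ with $G_i(x^t)>s_j/2$.
> 2. Replace $x$ by a minimizer of $V_j$ among $x^1,\dots,x^R$.
>
> Return $x$.

Each update projects $x^t-\nabla f(x^t)/\sigma_j$ onto $\mathbb V$, where $\sigma_j=L+s_j(L-\ell)$.

**Theorem 3.1.** *For every $f\in\mathcal F_{\ell,L}$, Algorithm 1 returns a $\tau$-stationary point using at most $kR+1$ gradients.*

*Proof.* If $x,x'\in\mathbb V$ differ exactly on $S$, then $\Phi\in\mathcal F_{0,1}$ gives
$$\sum_{i\in S}G_i(x)\le\Phi(x')-\Phi(x)\le\sum_{i\in S}\big(G_i(x)+\tfrac12\big).\tag{3.1}$$
In stage $j$, therefore,
$$\Sigma:=\sum_{t=1}^RV_j(x^t)\le\Phi(x^{R+1})-\Phi(x^1).$$
For $j=1$, comparing $\Phi$ with its linearization at $o$ gives $\Sigma\le n/8$.

For $j\ge2$, let $S$ be the set on which $x^1$ and $x^{R+1}$ differ. Every flip contributes more than $s_j/2$ to $\Sigma$, so $|S|\le2\Sigma/s_j$. By (3.1),
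$$\Sigma\le V_{j-1}(x^1)+\tfrac12(s_{j-1}+1)|S|\le V_{j-1}(x^1)+(1-\delta/s_j)\Sigma.$$
Thus $\Sigma\le(s/\delta)V_{j-1}(x^1)$.

Each stage returns a point with $V_j\le\Sigma/R$. The output therefore satisfies
$$V_k\le\frac{n(s/\delta)^{k-1}}{8R^k}\le\frac s2.$$
A single violation of (2.2) would give $V_k>s/2$. ∎

## 4 Deterministic Lower Bound

Fix an integer $k>s$, an exponent $\alpha\in(0,1/k)$ and $q\ge0$. We construct a resisting oracle against deterministic $(R,M)$-methods with $R=\lceil n^\alpha\rceil$ and $M=\lceil n^q\rceil$.

The function is a sum of $k$ levels. Each level consists of chains of index sets, which the oracle prolongs in every round. The first set of a chain that has not been almost entirely flipped receives a gain close to $1/2$. The sets of each level are small subsets of sets of the preceding level. As a result the gains add up, while the curvatures act in almost orthogonal directions.

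Let $W\ge10$ be a large fixed integer and put $\eta:=1/W$. Define
$$N:=\lfloor n^{1/k}\rfloor,\quad K:=\lceil n^{(1/k-\alpha)/4}\rceil,\quad m_j:=\lceil(\eta/2)^jK^jN^{k-j}\rceil,\quad r_{j+1}:=\sqrt{m_j/K}$$
for $0\le j\le k$. Constants in this section may depend on $k,\alpha,q$ and $W$. Since $RK^4=O(N)$,
$$RKm_j=o(r_j^2),\qquad r_j^2=o(m_{j-1})\qquad(1\le j\le k).\tag{4.1}$$

### 4.1 Gates, forests and clusters

The first lemma provides a smooth function that switches a chain on near a set of binary points.

**Lemma 4.1.** *For nonempty $C\subseteq\mathbb V$ and $r>0$, there is a $C^1$ function $\gamma:\mathbb R^n\to[0,1]$, called the gate of $C$, such that:*

1. *$\gamma=1$ on $C$, and $\gamma(x)=0$ if $\operatorname{dist}(x,C)\ge r$;*
2. *$\|\nabla\gamma\|\le3/r$, and $\nabla\gamma$ is $(4/r^2)$-Lipschitz;*
3. *$\|\nabla\gamma\|_\infty\le4/r^2$ on $\mathbb B$.*

*Proof.* Define
$$r^2\gamma(x):=\min_w\big\{(r^2-\operatorname{dist}(w,C)^2)_+ +2\|w-x\|^2\big\}.$$
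Taking $w=x$ shows that $\gamma\le1$ and that $\gamma$ vanishes at distance at least $r$. For $x\in C$, every $w$ gives a value of at least $r^2$. This proves 1).

The function
$$\pi(w):=\max\big\{\|w\|^2,\ \max_{z\in C}(r^2+2\langle w,z\rangle-\|z\|^2)\big\}$$
is convex, and $r^2\gamma(x)=\min_w\{\pi(w)+\|w-2x\|^2\}-2\|x\|^2$. Hence $r^2\nabla\gamma(x)=4(x-w)$, where $w=\operatorname{Prox}_{\pi/2}(2x)$. The map $2\operatorname{Prox}_{\pi/2}-I$ is nonexpansive and $2\|w-x\|^2\le r^2$, which proves 2).

Optimality gives $2x-w=(1-\lambda)w+\lambda z$ for some $\lambda\in[0,1]$ and $z\in\mathbb B$. Thus $(2-\lambda)(x-w)=\lambda(z-x)$, which proves 3). ∎

Let $T$ be a finite directed forest in which each node has at most one successor. Nodes without a successor are *roots*. For $u\in\mathbb R^T$, define
$$E_T(u):=\max\Big\{\langle p,u\rangle-\tfrac12\|p\|^2:\ p\in[0,1]^T,\ p_b\ge p_a-\eta\text{ for each edge }a\to b\Big\}.$$
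The unique maximizer $p$ is the projection of $u$ onto a convex set. It equals $\nabla E_T(u)$, and $E_T\in\mathcal F_{0,1}$.

**Lemma 4.2.** *Let $a_1\to\dots\to a_m$ be a path ending at a root, and let $p=\nabla E_T(u)$.*

1. *If $m=W$, each of $a_2,\dots,a_W$ has only one predecessor, and $u\le0$ on the path, then $p_{a_W}\le\eta$.*
2. *Suppose $p\le\eta$ at all roots. Adding nodes with $u\le0$, together with edges that end at new nodes, leaves $E_T(u)$ unchanged.*
3. *If $W<b\le m$, $u\ge-\eta$ on the path, and $u_{a_i}\ge1-2\eta$ for $i<b$, then $p_{a_b}\ge\frac12-2\eta$.*

*Proof.* 1) Replacing $p_{a_i}$ by $\min\{p_{a_i},1-(i-1)\eta\}$ preserves feasibility and does not decrease the objective. By uniqueness, it changes nothing.

2) The new nodes contribute at most zero, and extending $p$ by zeros is feasible.

3) Suppose $h:=p_{a_b}<\frac12-2\eta$. Take the largest $d\le m-b$ such that $p_{a_{b+i}}=h-i\eta$ for $0\le i\le d$. Then $d\eta\le h$, so $d<W$. For $0\le i\le d$, feasibility gives $p_{a_{b-1-i}}\le h+(i+1)\eta<1$.

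Raise $p$ by the same small amount on $a_{b-1-d},\dots,a_{b+d}$. This is feasible, because the only edge leaving this segment, if there is one, has a slack constraint. Pairing $a_{b-1-i}$ with $a_{b+i}$ shows that the derivative of the objective is at least $(d+1)(1-4\eta-2h)>0$, a contradiction. ∎

Let $X_t$ be the set of queries in the first $t$ rounds. For $r>0$, let $U_t:=\{z\in\mathbb V:\operatorname{dist}(z,X_t)\le r\}$, with $U_0=\emptyset$.

**Lemma 4.3.** *From the queries of the first $t$ rounds, one can partition $U_t$ into clusters with the following properties.*

1. *Every cluster of round $t-1$ lies in a cluster of round $t$.*
2. *There are at most $RM$ clusters, each of diameter $O(r)$.*
3. *The clusters of round $t$ can be colored with $O(K)$ colors so that any two of the same color are more than $2r$ apart.*

*Proof.* Split $U_t\setminus U_{t-1}$ into at most $M$ sets of diameter at most $2r$. Add them to the existing clusters with rank $0$. While some cluster of rank $h$ has $K$ others of rank $h$ within distance $2r$, replace these $K+1$ clusters by their union, with rank $h+1$.

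A cluster of rank $h$ contains at least $K^h$ of the at most $RM$ sets of rank $0$, so $h=O(1)$. A merge increases the diameter bound from $D$ to $3D+4r$. When merging stops, greedy coloring uses at most $K$ colors per rank. ∎

### 4.2 The resisting oracle

In round $t$, the oracle treats the levels $j=1,\dots,k$ in order. At level $j$ it applies Lemma 4.3 with $r=r_j$ and enlarges a forest $T_j$, which is initially empty. For each cluster $C$ of round $t$, it does the following.

- It chooses a *center* $z^C\in C$ and creates a path of $W$ nodes, called *links*, with gate set $C$.
- It joins the last link of each cluster of round $t-1$ contained in $C$ to the first new link.
- If $C\setminus U_{t-1}\ne\emptyset$, it creates a path of $W$ *sources* with gate set $C\setminus U_{t-1}$, and joins the last source to the first new link.

Gate sets increase along edges. Let $\gamma_a$ be the gate, with radius $r_j$, of the gate set of node $a$.

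Define $\theta$ by $\theta(0)=0$ and $\theta'(v)=(1-\eta\operatorname{dist}(v,[0,1]))_+$. Then $\theta(v)=v$ on $[0,1]$, $|\theta(v)|\le\min\{|v|,W\}$, and $\theta'$ is $\eta$-Lipschitz. Each link $a$ of $C$ receives a set $A_a$ of $m_j$ indices, chosen below, and the function
$$\nu_a(x):=\frac1{m_j}\sum_{i\in A_a}\theta\big((1-2z_i^C)(x_i-z_i^C)\big).$$
At a binary point, $\nu_a$ is the fraction of $A_a$ flipped relative to $z^C$. For sources, put $\nu_a:=1$. Finally, set
$$u_a:=\nu_a-\eta-W(1-\gamma_a),\qquad\Psi_j:=m_jE_{T_j}(u),\qquad\Psi:=\sum_{j=1}^k\Psi_j.$$
Note that $u_a<0$ wherever $\gamma_a=0$. We write $p_a(x)$ for the entries of $\nabla E_{T_j}(u(x))$.

Each $z\in U_t$ has its own path, which runs from the sources created when $z$ entered $U_t$ to a root. All gates on this path equal $1$ at $z$. The *front* of $z$ at level $j$ is the first link on the path with $\nu_a(z)<1-\eta$, if there is one. Later rounds do not change it.

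The *pool* $Z_C$ of a cluster is defined as follows. At level $1$, it is the set of the first $N^k$ indices, which we identify with $[N]^k$. At level $j\ge2$, let $b$ be the front of $z^C$ at level $j-1$, and let $C'$ be the cluster of $b$. Then
$$Z_C:=\{i\in A_b:z_i^C=z_i^{C'}\}.$$
In both cases $|Z_C|\ge\eta m_{j-1}$.

**Lemma 4.4.** *For large $n$, the sets $A_a$ can be chosen so that the following hold in each round $t$ and at each level $j$.*

1. *Each new link $a$ of $C$ has $A_a\subseteq Z_C$, and $|\nu_a(x)|\le\eta/2$ for all $x\in X_t$ with $\operatorname{dist}(x,C)\le r_j$.*
2. *Two distinct links of level $j$ have disjoint sets unless their clusters are more than $2r_j$ apart.*
3. *Every $z\in\mathbb V$ with $\operatorname{dist}(z,X_t)\le r_{j+1}$ has a front at level $j$. In particular, the pools of the next level are defined.*

*Proof.* We argue by induction in the order of the construction. Each pair consisting of a color and a position in $[W]$ receives a *bundle* $J\subseteq[N]$ of size $K$. These bundles are drawn uniformly and disjointly from the values not yet used at level $j$. All rounds together use $O(RK^2)=o(N)$ values. A link whose color and position have bundle $J$ takes its indices from $\{i\in Z_C:i_j\in J\}$. This gives 2).

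By induction, each of the first $j-1$ digits of the indices in $Z_C$ takes at most $K$ values. Hence the slice $Z_v:=\{i\in Z_C:i_j=v\}$ has at most $\Lambda:=K^{j-1}N^{k-j}$ elements. For $x$ as in 1), define
$$\zeta(v):=|Z_v|/\Lambda,\qquad\xi(v):=\Lambda^{-1}\sum_{i\in Z_v}\min\{W,|x_i-z_i^C|\}.$$
Both take values in $[0,W]$. The mean of $\zeta$ over $[N]$ is at least $2(\eta/2)^j$. By Cauchy–Schwarz, the mean of $\xi$ is at most
$$\|x-z^C\|/\sqrt{\Lambda N}=O\big(r_j/\sqrt{m_{j-1}}\big)=o(1).$$
Removing the used values changes these means by $o(1)$.

There are polynomially many pairs $(C,x)$. By Hoeffding's inequality and a union bound, some choice of bundles makes all bundle averages differ from these means by $o(1)$. Each link then has at least $(2(\eta/2)^j-o(1))K\Lambda\ge m_j$ available indices. Any $m_j$ of them give $|\nu_a(x)|=o(K\Lambda/m_j)=o(1)$, which proves 1).

For 3), choose $x\in X_t$ with $\|z-x\|\le r_{j+1}\le r_j$. The new links of the cluster containing $z$ lie on its path. They satisfy $\nu_a(z)\le\eta/2+r_{j+1}/\sqrt{m_j}<1-\eta$. ∎

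Put $\varrho:=(k+1)\eta$. The oracle answers the queries of round $t$ with the current version of
$$\Phi:=\frac{\Psi+\frac\varrho2\|x-o\|^2}{1+2\varrho}.\tag{4.2}$$

### 4.3 Analysis

**Lemma 4.5.** *For large $n$, the final function $\Phi$ agrees with all answers and belongs to $\mathcal F_{0,1}$. At level $j$, the map $x\mapsto p(x)$ is $(2/\sqrt{m_j})$-Lipschitz.*

*Proof.* Let $x\in X_{t-1}$. The sources of round $t$ have gate sets farther than $r_j$ from $x$, so they have $u_a<0$ near $x$. By Lemma 4.4 1), the links of rounds $t-1$ and $t$ also have $u_a<0$ near $x$. Lemma 4.2 1) and 2) show that round $t$ does not change $\Psi_j$ near $x$. This proves consistency.

Now fix any $x\in\mathbb R^n$. Call a node of level $j$ *live* if its gate set is within distance $r_j$ of $x$. By Lemma 4.3 3), there are $O(RK)$ live nodes. By Lemma 4.4 2), the live links of one level have disjoint sets. The remaining nodes have $u_a<0$ near $x$, and none of them has a live predecessor. Hence $p$ vanishes on them near $x$, and they can be deleted from $T_j$ locally.

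For small $h$, with $u$ restricted to the live nodes,
$$D_{\Psi_j}(x+h,x)=m_jD_{E_{T_j}}\big(u(x+h),u(x)\big)+m_j\sum_ap_a(x)D_{u_a}(x+h,x).$$
By Lemma 4.1 and (4.1), the last term has modulus at most $\frac12(\eta+o(1))\|h\|^2$. The first term lies between $0$ and $\frac12\Delta_j^2$, where
$$\Delta_j:=\sqrt{m_j}\,\|u(x+h)-u(x)\|\le\Big(\sum_{\text{live links }a}\|h_{A_a}\|_1^2/m_j\Big)^{1/2}+o(1)\|h\|.$$

Let $S_j$ be the set of indices that belong to a live link of level $j$ but to no live link of a later level. The live links of later levels contain $o(m_j)$ indices in total. Cauchy–Schwarz therefore gives
$$\|h_{A_a}\|_1/\sqrt{m_j}\le\|h_{A_a\cap S_j}\|+o(1)\|h_{A_a}\|,$$
and hence $\Delta_j\le\|h_{S_j}\|+o(1)\|h\|$. All $o(1)$ terms are uniform in $x$. Since projections are nonexpansive, this proves the Lipschitz claim.

The sets $S_j$ are disjoint, so summing over $j$ gives
$$-\tfrac\varrho2\|h\|^2\le D_\Psi(x+h,x)\le\tfrac{1+\varrho}2\|h\|^2.$$
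Thus $\Phi\in\mathcal F_{0,1}$. ∎

**Theorem 4.1.** *Let $k>s$ be an integer, $0<\alpha<1/k$ and $q\ge0$. For all sufficiently large $n$, every deterministic $(\lceil n^\alpha\rceil,\lceil n^q\rceil)$-method fails on some $f\in\mathcal F_{\ell,L}$.*

*Proof.* Take the final function (4.2), and let $z$ be a binary query. Put $z^{k+1}:=z$. For $j=k,\dots,1$, let $a_j$ be the front of $z^{j+1}$ at level $j$, and let $z^j$ be the center of the cluster of $a_j$. These fronts exist by Lemma 4.4 3).

The points $z^{j+1}$ and $z^j$ lie in a common cluster of level $j$. Consequently $\|z-z^{j+1}\|=O(r_{j+1})=o(\sqrt{m_j})$. Lemma 4.2 3), applied to the path of $z^{j+1}$, gives $p_{a_j}(z^{j+1})\ge\frac12-2\eta$. By Lemma 4.5,
$$p_{a_j}(z)\ge\tfrac12-2\eta-o(1).$$
In particular, $a_j$ is live at $z$.

Since $\nu_{a_k}(z)<1$, some $i\in A_{a_k}$ has $z_i=z_i^k$. By the definition of the pools, $i\in A_{a_j}$ and $z_i=z_i^j$ for every $j$. No other live link of level $j$ contains $i$. Lemma 4.1 3) and (4.1) now yield
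$$(1-2z_i)\nabla_i\Psi_j(z)=p_{a_j}(z)+O(RKm_j/r_j^2)\ge\tfrac12-3\eta.$$
It follows that
$$G_i(z)\ge\frac{k/2-3k\eta-\varrho/2}{1+2\varrho}.$$
Because $s<k$, the right side exceeds $s/2$ when $W$ is large enough. Hence no query satisfies (2.2). ∎

Theorems 3.1 and 4.1 give the following result, and with it Table 1.

**Corollary 4.1.** *Fix $q\ge0$ and a noninteger $s>0$. The least $R$ for which some deterministic $(R,\lceil n^q\rceil)$-method succeeds on all of $\mathcal F_{\ell,L}$ is $n^{1/\lceil s\rceil+o(1)}$.*

**Remark 4.1.** For $\mathcal F_{-\beta,\beta}$ and $\tau=1/(8\beta)$, we have $s=7/2$. Algorithm 1 then uses at most $4\lceil(1568n)^{1/4}\rceil+1$ gradients. No deterministic modification of ShaPeak that uses local information can improve the exponent $1/4$, whatever its sharp-peak function, penalty schedule or preconditioners. The same holds for polynomially many parallel runs. The hard functions have $\|\nabla f\|_\infty=O(1)$ on $\mathbb B$, so a valid $\mu_0>\bar\mu$ may be given to the method in advance.

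## 5 Randomized Lower Bound

The oracle of Section 4 places its chains at the queries, so it does not apply to randomized methods. We now draw the chains in advance. With $k$ levels, the construction has gain $k$ and curvature $O(\sqrt k)$. In this section $O(\cdot)$ hides absolute constants, while $O_k(\cdot)$ may depend on $k$.

### 5.1 The random function

Fix $k\ge1$, and put $\epsilon:=1/(4k)$ and $N:=\lfloor n^{1/(2k)}\rfloor$. Consider the tree of words over $[N]$ of length at most $k$. We write $a^-$ and $a^+$ for the previous and next siblings of a node $a$.

A node $a$ of depth $j\ge1$ carries a set $A_a$ of $m_a:=N^{2(k-j)+1}$ indices. The sets of depth $1$ are fixed and disjoint. Below depth $1$, the children of a node receive uniformly random disjoint subsets of its set, which together occupy a fraction $1/N$ of it. Independently for each $i$, a fair coin defines $y_i$ as either $x_i$ or $1-x_i$.

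Let $\omega(v):=v^2(1-v)^2/(1+v^2)^{3/2}$. Fix smooth nondecreasing functions $\phi,\chi,\zeta$ such that:

- $\phi=0$ on $(-\infty,\frac14]$, and $\phi(1-v)=1-\phi(v)$;
- $\chi=0$ on $(-\infty,\frac12]$, and $\chi=1$ on $[1,\infty)$;
- $\zeta(v)=v$ on $[-1,1]$, $\zeta'=0$ outside $[-2,2]$, and $|\zeta|\le2$.

Put $\bar\chi:=1-\chi$ and
$$P(e',e):=\chi(e')(2+\zeta(e))-\chi(-e')(2-\zeta(e)).$$
Both partial derivatives of $P$ are nonnegative. Moreover, $P=0$ for $|e'|\le\frac12$, and $\partial_2P=1$ for $|e'|\ge1\ge|e|$.

Let $u_a$, $v_a$ and $d_a$ be the averages over $A_a$ of $\phi(y_i)$, $y_i-\phi(y_i)$ and $\omega(y_i)$, respectively. At the root, put $u:=1/2$. If $b$ is the parent of $a$, put $e_a:=(u_a-u_b)/\epsilon$. A missing sibling has $e=1$ and $v=d=0$. Define
$$H_a:=\big[\epsilon P(e_{a^-},e_a)+\langle\nabla P(e_{a^-},e_a),(v_{a^-},v_a)\rangle\big]\,\bar\chi\Big(\frac{d_{a^-}+d_a}\epsilon\Big),$$
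$$\Gamma_a:=\chi(|e_{a^-}|)\,\bar\chi\Big(\frac{d_{a^-}+d_a+d_{a^+}}{\epsilon^3}\Big),\qquad\Psi:=\sum_aw_am_aH_a.$$
The sum is over the nonroot nodes, and $w_a\in[0,1]$ is the product of $\Gamma_b$ over the nonroot proper ancestors $b$ of $a$.

**Lemma 5.1.** *There is an absolute constant $C_0\ge1$ such that, for fixed $k$ and large $n$, $\|\nabla^2\Psi\|\le C_0\sqrt k$ on $\mathbb R^n$.*

*Proof.* We work in the variables $y$. Each of $u_a,v_a,d_a$ has a gradient and a diagonal Hessian supported on $A_a$, with entries $O(1/m_a)$. We have $\phi'^2+\omega'^2=O(\omega)$ and $|v-\phi(v)|=O(\sqrt{\omega(v)}+\omega(v))$. Hence, when $d_a\le1$,
$$|v_a|=O\big(\sqrt{d_a}\big),\qquad\|\nabla u_a\|+\|\nabla d_a\|=O\big(\sqrt{d_a/m_a}\big).\tag{5.1}$$

The term $w_cm_cH_c$ depends on the *inner* averages, those of $c$ and $c^-$. It also depends on *outer* averages, those of the proper ancestors of $c$ and their adjacent siblings. We expand $h^\top\nabla^2\Psi\,h$ by the chain rule and distinguish three kinds of contributions.

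*Case 1: an outer average is differentiated.* The first and second derivatives of $w_cH_c$ with respect to the averages are $O_k(1)$. If the outer average belongs to $a$ and the other average belongs to $b$, the contribution is
$$O_k(m_c)\frac{\|h_{A_a}\|\|h_{A_b}\|}{\sqrt{m_am_b}}\le O_k(1)\Big(\sqrt N\,\frac{m_c}{m_a}\|h_{A_a}\|^2+\frac1{\sqrt N}\frac{m_c}{m_b}\|h_{A_b}\|^2\Big).$$
The Hessian of an outer average obeys the same bound with $b=a$. For fixed $a$, the relevant $m_c$ sum to $O(m_a/N)$. For fixed $b$, they sum to $O(m_b)$. Since $\sum_a\|h_{A_a}\|^2\le k\|h\|^2$, this case contributes $O_k(N^{-1/2})\|h\|^2$.

*Case 2: $H_c$ is differentiated twice in inner averages.* On the support of $H_c$ we have $d_{c^-}+d_c\le\epsilon$. By (5.1), the second derivatives of $H_c$ in the variables $u,d$ are $O(\epsilon^{-3/2})$. Those with one variable $v$ are $O(\epsilon^{-1})$, and those with two vanish.

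Let $A_a^\circ$ be $A_a$ with its children's sets removed, and put $\hat h_a:=\|h_{A_a^\circ}\|+(\epsilon N)^{-1/2}\|h_{A_a}\|$. For $a\in\{c^-,c\}$,
$$|\langle\nabla u_a,h\rangle|+|\langle\nabla d_a,h\rangle|=O\big(\hat h_a\sqrt{\epsilon/m_a}\big),\qquad|\langle\nabla v_a,h\rangle|=O\big(\hat h_a/\sqrt{m_a}\big).$$
The sets $A_a^\circ$ are pairwise disjoint. This case therefore contributes $O(\epsilon^{-1/2})\sum_a\hat h_a^2=O(\sqrt k)\|h\|^2$.

*Case 3: Hessians of inner averages.* For $a\in\{c^-,c\}$ and $i\in A_a$, the diagonal entry is
$$w_c\big[(\partial_{u_a}H_c-\partial_{v_a}H_c)\phi''(y_i)+\partial_{d_a}H_c\,\omega''(y_i)\big].$$
The terms of first order in $P$ cancel in the difference, which is therefore $O((|v_{c^-}|+|v_c|)/\epsilon)$. So the entry is always $O(\epsilon^{-1/2})$. If $d_{a^-}+d_a+d_{a^+}\le\epsilon^3$, then $\partial_{d_a}H_c=0$ and the entry is $O(\sqrt\epsilon)$.

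The nodes whose sets contain $i$ form a chain. At the first of them that violates the last inequality, $\Gamma_a=0$, so all deeper weights vanish. The total entry is thus $O(k\sqrt\epsilon+\epsilon^{-1/2})=O(\sqrt k)$. ∎

Call $x$ *$\lambda$-quiet* if $|e_a(x)|<\frac12$ for every node $a$ whose last letter is at least $\lambda$.

**Lemma 5.2.** *If $x\in\mathbb V$ is $\lambda$-quiet for some $\lambda\le N$, then $(1-2x_i)\nabla_i\Psi(x)\ge k$ for some $i$.*

*Proof.* At a binary point, $v_a=d_a=0$ and $\nabla u_a=\nabla d_a=0$. Hence
$$\frac{\partial\Psi}{\partial y_i}=\sum_aw_a\big[\partial_1P(e_{a^-},e_a)\mathbf 1_{i\in A_{a^-}}+\partial_2P(e_{a^-},e_a)\mathbf 1_{i\in A_a}\big],$$
and every term is nonnegative. Descend from the root, always taking the first child with $|e_a|<1$. Such a child exists because $x$ is quiet. Each of the $k$ visited nodes has $w_a=\Gamma_a=\partial_2P=1$. The leaf has $u_a\le\frac12+k\epsilon<1$, so its set contains an index $i$ with $y_i=0$. For this index, $(1-2x_i)\nabla_i\Psi=\partial\Psi/\partial y_i\ge k$. ∎

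### 5.2 Analysis

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. For fixed $s>0$ and $q\ge0$ and all sufficiently large $n$, there is a distribution on $C^\infty$ functions in $\mathcal F_{\ell,L}$ on which every randomized $(R,\lceil n^q\rceil)$-method with $R\le n^{c_0/(1+s)^2}$ succeeds with probability at most $1/n$.*

*Proof.* Take $k:=\lceil C_0^2(1+s)^2\rceil$ and
$$\Phi:=\frac{\Psi}{2C_0\sqrt k}+\frac14\|x-o\|^2.$$
By Lemma 5.1, $\Phi\in\mathcal F_{0,1}$. By Lemma 5.2, a quiet binary point has a gain of at least $(1+s)/2-1/4>s/2$. We choose $c_0$ so that $2R\le N$ for large $n$.

Let $\Psi^\lambda$ consist of the terms of $\Psi$ whose nodes have all letters at most $\lambda$. Let $\mathcal D_\lambda$ denote the sets of these nodes, together with the coins on them. Then $\Psi^\lambda$ is determined by $\mathcal D_{\lambda+1}$. Near a $\lambda$-quiet point, $H_a=\Gamma_a=0$ whenever the last letter of $a$ exceeds $\lambda$. Hence $\Psi=\Psi^\lambda$ there.

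Fix the method's random seed, and simulate it with $\Psi^{2t-1}$ in place of $\Psi$ in round $t$. A query $x$ of round $t$ is then determined by $\mathcal D_{2t-2}$. Let $a$ be a node whose last letter is at least $2t-1$.

- If $a$ has depth $1$, its coins are independent of $\mathcal D_{2t-2}$. Thus $u_a(x)$ is conditionally an average of independent variables with mean $1/2$.
- Otherwise, condition also on all coins and on the set $A_b$ of its parent. Then $A_a$ is a uniform subset of $A_b$ with the known siblings' sets removed. The conditional mean of $u_a(x)$ is within $1/N$ of $u_b(x)$.

Since $m_a\ge N$, Hoeffding's inequality gives $\Pr(|e_a(x)|\ge\frac12)\le2e^{-\epsilon^2N/8}$ for large $n$. There are polynomially many nodes and queries. With probability at least $1-1/n$, therefore, every query of every round $t$ is $(2t-1)$-quiet. In that event the simulation coincides with the true run, and no query satisfies (2.2). ∎

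## 6 Conclusion

Above the exactness threshold, the cost of P-stationarity is governed by the step and the curvature, and the sharp-peak function plays no role. At the largest step covered by [1], the best deterministic guarantee is $n^{1/4+o(1)}$ rounds, and a four-stage projected gradient method attains it. At every fixed step $\tau<1/L$, a polynomial number of rounds remains necessary even with randomization and parallelism.

Three questions remain open: the deterministic exponent at integer $s$, the exact randomized exponent, and the complexity for quadratic objectives, to which our oracle lower bounds do not apply.
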